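\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pros}{Proposition}[section]
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title{The minimum penalty of the random Euclidean assignment problem:\\
exact asymptotics for squared distances on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an assignment problem is written as an unconstrained binary problem, its constraints are replaced by a penalty, whose strength must reach an instance-dependent value $\lambda^\star$. We determine the leading behavior of $\lambda^\star$ for $N$ red and $N$ blue independent uniform points on the flat $d$-dimensional torus, with squared distances as weights. For $d\le3$, $\sqrt N\lambda^\star$ converges in law to the range of a Gaussian field. For $d=4$, $\lambda^\star\sim\log N/(\pi\sqrt{2N})$. For $d\ge5$, $\lambda^\star\sim2\kappa_d(\log N/N)^{2/d}$, where $\kappa_d$ is explicit and is the optimal constant in an inequality between transport potentials and entropy. Thus, in this model, $\lambda^\star$ is self-averaging if and only if $d\ge4$.
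\end{abstract}

\section{Why worry about the penalty?}\label{sec:intro}

A taxi company has $N$ cars and $N$ waiting customers, and wants to pair them at the least total cost. Suppose that it is not forced to serve everybody, but pays a fine for each idle car and each abandoned customer. How large must the fine be for all customers to get a ride? One might guess that it only has to cover the most expensive ride. However, dropping a customer frees a car, which can relieve a second car, and so on, and the savings may pile up across the whole city.

The same question arises when the problem is handed to an annealer in quadratic unconstrained binary form \cite{Lucas}. Given weights $w_{ij}\ge0$, one minimizes
\begin{equation}\label{eq:H}
H_\lambda(n)=\sum_{i,j}w_{ij}n_{ij}+\lambda\sum_i\Big(1-\sum_jn_{ij}\Big)^2+\lambda\sum_j\Big(1-\sum_in_{ij}\Big)^2
\end{equation}
over $n\in\{0,1\}^{N\times N}$. The \emph{minimum penalty} $\lambda^\star$ is the smallest $\lambda\ge0$ for which $\min H_\lambda$ equals the cost of the optimal assignment.

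Di Gioacchino studied this quantity for matching problems in \cite[Sec.~4.2.3]{DG}. He showed that $2\lambda^\star$ is the largest saving obtained by ignoring two vertices. He also observed numerically, on square lattices with independent weights, that $\lambda^\star$ does not concentrate at the accessible sizes, so that it has to be tuned instance by instance. Another chapter of the same thesis is about Euclidean assignment. Here we put the two topics together: \emph{how large is the minimum penalty of a random Euclidean assignment, and when can it be chosen without looking at the instance?}

We write $\osc F=\sup F-\inf F$, and $\omega_d$ for the volume of the unit ball. For $d\le3$, let $\mathcal G$ be the continuous centered Gaussian field on $\R^d/\mathbb Z^d$ with covariance $\sum_{m\in\mathbb Z^d\setminus\{0\}}(2\pi|m|)^{-4}e^{2\pi i m\cdot(x-y)}$. It is the electrostatic potential of white noise. For $d\ge5$, let
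\begin{equation}\label{eq:kappa}
B_d=\int_0^\infty\frac{t\,dt}{\sqrt{1+t^{2d-4}}}
=\frac{\Gamma\big(\frac1{d-2}\big)\Gamma\big(\frac12-\frac1{d-2}\big)}{(2d-4)\sqrt\pi},
\qquad
\kappa_d=\frac{B_d}{(4\omega_dB_d)^{2/d}}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $r_1,\dots,r_N,b_1,\dots,b_N$ be independent and uniform on $\R^d/\mathbb Z^d$, and let $w_{ij}$ be the squared distance between $r_i$ and $b_j$. As $N\to\infty$ with $d$ fixed,
\begin{align*}
\sqrt N\,\lambda^\star&\to\sqrt2\,\osc\mathcal G&&\text{in law, if }d\le3,\\
\frac{\sqrt N}{\log N}\,\lambda^\star&\to\frac1{\pi\sqrt2}&&\text{in $L^p$ for all $p<\infty$, if }d=4,\\
\Big(\frac N{\log N}\Big)^{2/d}\lambda^\star&\to2\kappa_d&&\text{in $L^p$ for all $p<\infty$, if }d\ge5.
\end{align*}
In particular $\lambda^\star$ is self-averaging, in the sense that its ratio to some deterministic sequence tends to $1$ in probability, if and only if $d\ge4$.
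\end{theorem}

For example, $2\kappa_5\approx0.724$ and $2\kappa_6\approx0.693$. Up to four dimensions the guess about the most expensive ride is wrong, but the penalty can be found without solving the instance.

\begin{theorem}\label{thm:poisson}
In the same setting, let $d\le4$. There are deterministic smoothing lengths such that, if $h$ solves $-\Delta h=N^{-1}\sum_i(\delta_{r_i}-\delta_{b_i})$ with the right-hand side mollified at that length, then $\osc h/\lambda^\star\to1$ in probability. Moreover, the largest weight used by the optimal assignment, divided by $\lambda^\star$, tends to $0$ in probability.
\end{theorem}

Let us place these results among earlier ones. Sufficient penalties based on local bounds go back to Choi \cite{Choi}. On lattices, the largest saving from deleting two vertices has been studied as an optimized defect energy \cite{MDH,PMMF}.

Our approach is through the dual potentials, whose extremes determine $\lambda^\star$. Their linearization by a Poisson equation was proposed by Caracciolo, Lucibello, Parisi and Sicuro \cite{CLPS}. It was justified for the planar cost in \cite{AST}, and for averaged displacements in \cite{GHO,GH}. The closest result that we know is by Gonz\'alez-Sanz, Mordant and Sheng \cite{GMS}, for transport from a smooth density to a single sample. They bound the $L^1$ error of the potential by $N^{-1/2}$, $N^{-1/2}(\log N)^{5/2}$ and $N^{-2/d}(\log N)^{1+2/d}$ in the three regimes, and for $d\le3$ they prove a central limit theorem in an integral norm. Feng and Mordant \cite{FM} and Feng \cite{Feng} showed that $d=4$ is critical for the fluctuations of the one-sample cost. Our densities are less general than those of \cite{GMS}. On the other hand, we work in the supremum norm, and we obtain the exact logarithms and constants. We also treat two discrete samples, for which the potential is not unique, and our estimates hold for all optimal potentials at once.

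The plan of the paper is the following.
\begin{itemize}
\item In Sec.~\ref{sec:dual} we express $\lambda^\star$ through the dual potentials.
\item In Sec.~\ref{sec:lin} we compare the potentials, uniformly in space, with the solution of the Poisson equation.
\item In Sec.~\ref{sec:low} we deduce the results for $d\le4$.
\item In Sec.~\ref{sec:high} we solve the large deviation problem which governs $d\ge5$.
\item In Sec.~\ref{sec:concl} we summarize and list some open questions.
\end{itemize}
Two technical estimates are proved in the appendices.

\section{From penalties to prices}\label{sec:dual}

From now on we dilate the torus to side $L=N^{1/d}$, write $|x-y|$ for its distance, and use the cost $c(x,y)=\frac12|x-y|^2$. Thus $w_{ij}=2c(r_i,b_j)/L^2$. An instance is $Z=(r_1,\dots,r_N,b_1,\dots,b_N)$, and $E(Z)$ is its optimal $c$-cost. Constants $C$ depend only on $d$, and $N$ is large.

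\subsection{The penalty as a range of prices}

An \emph{optimal dual solution} is a family of prices such that $u_i+v_j\le c(r_i,b_j)$ and $\sum u_i+\sum v_j=E(Z)$. The inequalities are then tight on matched pairs.

\begin{lemma}\label{lem:dual}
$L^2\lambda^\star$ is the minimum of $\max_iu_i+\max_jv_j$ over the optimal dual solutions.
\end{lemma}

\begin{proof}
Put $\Lambda=L^2\lambda/2$. Suppose that an optimal dual solution has all its prices at most $\Lambda$. By tightness they are also at least $-\Lambda$. If $n$ has red degrees $k_i$ and blue degrees $k_j'$, then
\[
\tfrac{L^2}2H_\lambda(n)-E\ge\sum_i\big[u_i(k_i-1)+\Lambda(k_i-1)^2\big]+\sum_j\big[v_j(k'_j-1)+\Lambda(k'_j-1)^2\big]\ge0,
\]
so $\lambda\ge\lambda^\star$. Conversely, if $\lambda\ge\lambda^\star$, then $E$ is the optimal value among partial matchings with a charge $\Lambda$ per unmatched point. The linear program for this problem is integral. Its dual maximizes $\sum u_i+\sum v_j$ subject to $u_i+v_j\le c(r_i,b_j)$ and $u_i,v_j\le\Lambda$. Hence there is an optimal dual solution with all prices at most $\Lambda$. Finally, the shift $(u,v)\mapsto(u+t,v-t)$ equalizes the two maxima.
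\end{proof}

\subsection{Prices everywhere}

Two bounded functions, on the torus or on $\R^d$, form a \emph{conjugate pair} if
\[
u(x)=\min_y[c(x,y)-v(y)],\qquad v(y)=\min_x[c(x,y)-u(x)].
\]
Their \emph{contact set} is $\{(x,y):u(x)+v(y)=c(x,y)\}$. Let $\ell(u,v)$ be the supremum of $|x-y|$ on this set, and put $\phi=(u-v)/2$. We will use three elementary facts.
\begin{itemize}
\item We have $u\le\phi\le-v$. Since $v\ge-\sup u$ and $u\ge-\sup v$, these three functions have the same supremum and the same infimum.
\item On the contact set $c(x,y)\le v(y)-v(x)$. Hence $\ell(u,v)^2\le2\osc\phi$.
\item We have $u(x')\le u(x)+\ell(u,v)|x'-x|+\frac12|x'-x|^2$, and likewise for $v$. By subdividing segments, $u$ and $v$ are $\ell(u,v)$-Lipschitz.
\end{itemize}
A conjugate pair on the torus lifts to a periodic conjugate pair on $\R^d$.

Every optimal dual solution extends to a conjugate pair: take $u(x)=\min_j[c(x,b_j)-v_j]$ and its conjugate. Let $\D=\D(Z)$ be the set of conjugate pairs which restrict to an optimal dual solution, normalized by $\int\phi=0$, and put
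\[
M=\max_\D\osc\phi,\qquad\ell=\max_\D\ell(u,v).
\]
Then $|u|,|v|\le M\le CL^2$ and $\ell\le\sqrt{2M}$. Maxima of this kind are upper semicontinuous in $Z$, hence measurable. For $(u,v)\in\D(Z)$ and any other instance $\tilde Z$, weak duality gives
\begin{equation}\label{eq:sub}
E(\tilde Z)-E(Z)\ge\sum_i[u(\tilde r_i)-u(r_i)]+\sum_j[v(\tilde b_j)-v(b_j)].
\end{equation}

\section{Prices as an electrostatic potential}\label{sec:lin}

We write $\|X\|_q=(\E|X|^q)^{1/q}$ for moments, $|F|_p$ for spatial norms, and $\langle\cdot,\cdot\rangle$ for spatial integration. Throughout, $q\ge\log N$ is an even integer. Two standard facts will recur.
\begin{itemize}
\item By Bernstein's inequality, a sum of independent centered variables bounded by $B$, with total variance $\sigma^2$, has $p$-norm at most $C(\sigma\sqrt p+Bp)$ for all $p\ge1$.
\item Taking a maximum over $N^C$ variables costs only a constant factor in the $p$-norm when $p\ge\log N$. Using a net, a random function $F$ on the torus which is $CN$-Lipschitz therefore satisfies
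\begin{equation}\label{eq:net}
\big\||F|_\infty\big\|_q\le C\sup_z\|F(z)\|_q+C.
\end{equation}
\end{itemize}

Fix a smooth radial probability density $\eta$ supported in the unit ball. Put $\eta_a=a^{-d}\eta(\cdot/a)$ for $a\le L/4$, and $\eta_a=1/N$ for $a>L/4$. Let $G$ be the mean-zero Green function of $-\Delta$ on the torus, and set
\[
G_a=\eta_a*G,\qquad\zeta=\sum_i(\delta_{r_i}-\delta_{b_i}),\qquad h_a=G_a*\zeta .
\]
From $|\nabla G(x)|\le C|x|^{1-d}$ we get
\begin{equation}\label{eq:Gder}
|\nabla^mG_a|_\infty\le Ca^{2-d-m},\qquad m=1,2,3.
\end{equation}
For $d\le3$ we have $|G_a|_2\le CL^{2-d/2}$ and $|G_a|_\infty\le CL^{2-d/2}a^{-d/2}$. For $d\ge4$ we have $|G_a(x)|\le C(a+|x|)^{2-d}$. Bernstein's inequality and Eq.~\eqref{eq:net} then give, for $a\ge q^{1/d}$,
\begin{equation}\label{eq:tau}
\big\||h_a|_\infty\big\|_q\le C\tau(q),\qquad
\tau(q)=\begin{cases}\sqrt q\,L^{2-d/2}+q^{2/d}&d\le3,\\ \sqrt{q\log N}&d=4,\\ q^{2/d}&d\ge5.\end{cases}
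\end{equation}
For $d\ge5$ the same computation gives more:
\begin{equation}\label{eq:tau5}
\big\||h_a|_\infty\big\|_q\le Cq^{2/d}\big(q^{1/d}/a\big)^{1/2}+C.
\end{equation}

Here is the main estimate of this section. It involves the unknown size of $M$, which we will determine afterwards.

\begin{pros}\label{prop:lin}
There is $A_0=A_0(d)$ with the following property. Let $s^2\ge\max\{\tau(q),\|M\|_{2q}\}$, $A\ge A_0$ and $a=As$, and put $\mathcal R=s^2(A^{-1/4}+s^{-1/4}\log\log N)$.
\begin{enumerate}
\item[(i)] $\big\|\max_\D|\eta_a*\phi-h_a|_\infty\big\|_q\le C\mathcal R$.
\item[(ii)] If also $s\ge A^{200}q^{1/d}$, then $\|\ell\|_q\le Cs/A^2$ and $\big\|\max_\D|\phi-h_a|_\infty\big\|_q\le C\mathcal R$.
\end{enumerate}
\end{pros}

Until the end of its proof, $s$, $A$ and $a$ are as in this statement.

\subsection{Shuffling points without changing their law}

Moving the points by a total distance $T$ can change the cost by an amount linear in $T$. If the motion preserves the law of each point, the change scales only as $\sqrt T$. The proof follows the moment method of Chatterjee \cite{Cha}.

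\begin{lemma}\label{lem:stat}
Let $(Z_i,Z_i')$, $1\le i\le2N$, be independent pairs in which both entries are uniform on the torus. With $T=\sum_i|Z_i-Z'_i|$,
\[
\|E(Z')-E(Z)\|_q\le C\Big(\sqrt{q\,s^3\|T\|_q}+qs^2\Big).
\]
\end{lemma}

\begin{proof}
Replace the points one at a time, and write $W=E(Z')-E(Z)=\sum_i\Delta_i$, where $\Delta_i$ is the change at the $i$-th replacement. Given all the other pairs, $\Delta_i$ has mean zero. Let $W_i$ be the value of $W$ when the $i$-th pair is replaced by an independent copy. Then $\E[\Delta_iW_i^{q-1}]=0$.

At most $6N+1$ instances appear in these definitions, and each has the uniform law. The largest of their values of $M$, which we call $M_*$, thus satisfies $\|M_*\|_{2q}\le Cs^2$. Eq.~\eqref{eq:sub}, used in both directions, gives $|\Delta_i|\le\sqrt{2M_*}\,|Z_i-Z_i'|$ and $|W-W_i|\le2M_*$. Therefore
\begin{align*}
\E W^q=\sum_i\E\big[\Delta_i(W^{q-1}-W_i^{q-1})\big]
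&\le q\,\E\big[T(2M_*)^{3/2}(|W|+2M_*)^{q-2}\big]\\
&\le Cq\,s^3\|T\|_q\big(\|W\|_q+2\|M_*\|_q\big)^{q-2}
\end{align*}
by H\"older's inequality. Either $\|W\|_q\le2q\|M_*\|_q$, or the last factor is at most $e\|W\|_q^{q-2}$. The claim follows in both cases.
\end{proof}

\subsection{Two ways of moving charge}

A small change of the densities can be produced by making a few points jump, or by letting all the points flow slightly. The first operation probes the prices, and the second probes the electrostatic potential. We perform the first, undo it in law with the second, and apply Lemma~\ref{lem:stat}.

\begin{lemma}\label{lem:step}
Suppose $a\le L/4$. Put $a'=aA^{1/(12d)}$, $g=\eta_a-\eta_{a'}$ and $f=G_a-G_{a'}$. Then
\[
\Big\|\max_\D|\langle g,\phi\rangle-\langle f,\zeta\rangle|\Big\|_q\le Cs^2(A^{-1/4}+s^{-1/4}).
\]
\end{lemma}

\begin{proof}
We have $-\Delta f=g$. Let $B$ be the ball of radius $a'$ about the origin, or the whole torus if $a'>L/4$. By Newton's theorem, $f$ is constant outside $B$. With $\Theta=A^{1/12}$, we have $|B|\le C\Theta a^d$.

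The condition $s^2\ge\tau(q)$, together with $s\le a\le L$, implies $q\le s^4a^{d-4}=a^dA^{-4}$. We choose $k=a^dA^{-7/3}$. For $A_0$ large,
\begin{equation}\label{eq:k}
q/k\le A^{-5/3},\qquad ka^{2-d}=s^2A^{-1/3},\qquad k\eta_a\le\tfrac12,\quad k\eta_{a'}\le\tfrac12.
\end{equation}

\emph{Jumps.} Independently, each red point $r_i$ jumps with probability $k\eta_{a'}(r_i)$ to a fresh position of density $\eta_a$. Each blue point $b_j$ jumps with probability $k\eta_a(b_j)$ to a fresh position of density $\eta_{a'}$. In the resulting instance $\tilde Z$, red points have density $(1+kg)/N$ and blue points have density $(1-kg)/N$. By Eq.~\eqref{eq:sub}, for every pair in $\D(Z)$,
\[
\E[E(\tilde Z)\mid Z]-E(Z)\ge k\sum_i\eta_{a'}(r_i)\big[\langle\eta_a,u\rangle-u(r_i)\big]+k\sum_j\eta_a(b_j)\big[\langle\eta_{a'},v\rangle-v(b_j)\big].
\]
If we replace the sums by Lebesgue integrals, the right-hand side becomes $2k\langle g,\phi\rangle$. Appendix~\ref{app:sums} bounds the error uniformly over $\D$, and gives
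\begin{equation}\label{eq:jump}
\E[E(\tilde Z)\mid Z]-E(Z)\ge2k\langle g,\phi\rangle-kR_1,\qquad\|R_1\|_q\le Cs^2(s^{-1/4}+A^{-2}).
\end{equation}

\emph{Flow.} Following Moser \cite{Moser}, let $\Phi_t$, $|t|\le k$, be the flow of the vector field $\nabla f/(1+tg)$, with $\Phi_0$ the identity. By the continuity equation it pushes $dx$ to $(1+tg)\,dx$. It fixes the points outside $B$. Eqs.~\eqref{eq:Gder} and \eqref{eq:k} give
\[
|\Phi_{\pm k}(x)-x|\le Cka^{1-d},\qquad|\Phi_{\pm k}(x)-x\mp k\nabla f(x)|\le Ck^2a^{1-2d}.
\]
Define $Z'$ by $\Phi_k(r_i')=\tilde r_i$ and $\Phi_{-k}(b'_j)=\tilde b_j$. Its points are independent and uniform. We mark the quantities belonging to $Z'$ by a prime, and call $n'$ its number of points in $B$. Then $\|n'\|_{4q}\le C\Theta a^d$.

Use the optimal assignment of $Z'$ as a competitor for $\tilde Z$. Lift each of its edges $(x,y)$ to a shortest segment in $\R^d$, so that $|x-y|\le\sqrt{2M'}$. The trapezoid rule gives
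\[
(x-y)\cdot\big(\nabla f(x)+\nabla f(y)\big)=2\big(f(x)-f(y)\big)+O\big(|x-y|^3a^{-1-d}\big).
\]
There is no second-order term, which is why we move the two colors in opposite directions. Now expand $\frac12|\Phi_k(x)-\Phi_{-k}(y)|^2$. Only edges with an endpoint in $B$ produce errors, so
\begin{equation}\label{eq:flow}
\begin{gathered}
E(\tilde Z)\le E(Z')+2k\langle f,\zeta'\rangle+kR_2,\\
R_2=Cn'a^{-d}\Big((M')^{3/2}a^{-1}+k\sqrt{M'}\,a^{1-d}+ka^{2-d}\Big).
\end{gathered}
\end{equation}
By H\"older's inequality and Eq.~\eqref{eq:k}, $\|R_2\|_q\le C\Theta s^2A^{-1/3}$.

\emph{Comparison.} The number of jumps has mean $2k$ and, since $q\le k$, has $q$-norm at most $Ck$. Each jump has length at most $Ca'$. The flow moves at most $n'$ points, each by at most $Cka^{1-d}$. The total displacement $T$ from $Z$ to $Z'$ therefore satisfies $\|T\|_q\le C\Theta ka$. Moreover $|\langle f,\zeta'-\zeta\rangle|\le Ca^{1-d}T$. Combining Eqs.~\eqref{eq:jump} and \eqref{eq:flow},
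\[
2\max_\D\big(\langle g,\phi\rangle-\langle f,\zeta\rangle\big)\le R_1+\E\Big[\frac{E(Z')-E(Z)}k+Ca^{1-d}T+R_2\ \Big|\ Z\Big].
\]
By Lemma~\ref{lem:stat} and Eq.~\eqref{eq:k}, each of the three terms in the bracket has $q$-norm at most $C\Theta s^2A^{-1/3}=Cs^2A^{-1/4}$. Exchanging the colors changes the signs of $\phi$ and $\zeta$, and gives the opposite inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}(i)]
By translation invariance and Eq.~\eqref{eq:net}, the bound of Lemma~\ref{lem:step} also holds for
$\max_\D|(\eta_a*\phi-h_a)-(\eta_{a'}*\phi-h_{a'})|_\infty$.
Apply it with $A$ replaced successively by $A_1=A$ and $A_{j+1}=A_j^{1+1/(12d)}$. After at most $C\log\log N$ steps the scale exceeds $L/4$, where both smoothed functions vanish. Since $\sum_jA_j^{-1/4}\le CA^{-1/4}$, the claim follows.
\end{proof}

\subsection{Removing the smoothing}

We need a deterministic fact: if both colors are evenly spread, a bounded potential is almost flat. The proof is in Appendix~\ref{app:flat}.

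\begin{lemma}\label{lem:flat}
Let $(u,v)$ be a conjugate pair on $\R^d$ with $\osc u\le1$, and let $0<\sigma\le\epsilon\le1/2$. Suppose that some measure $\gamma$ on the contact set has marginals which give every cube of a grid of side $\sigma$ a mass in $[(1-\epsilon)\sigma^d,(1+\epsilon)\sigma^d]$. Then $\ell(u,v)\le C\epsilon^{1/22}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lin}(ii)]
Take $\epsilon=A^{-66}$ and tile the torus by cubes of side $\sigma=L/\lceil L/(\epsilon a)\rceil$. Call an instance good if $M\le a^2$ and the number of points of each color in every cube is within $\epsilon\sigma^d$ of $\sigma^d$. For a good instance, apply Lemma~\ref{lem:flat} to the lifted optimal assignment, with $a$ as unit of length. This gives $\ell\le CA^{-3}a=Cs/A^2$.

By Markov's inequality, $\Pr(M>a^2)\le A^{-4q}$. If $\sigma=L$, the counts are exact. Otherwise $\sigma\ge\epsilon a/2$, so $\epsilon^2\sigma^d\ge2^{-d}A^3q$. By Chernoff's bound, some count then fails with probability at most $4Ne^{-\epsilon^2\sigma^d/3}\le A^{-4q}$, for $A_0$ large. Since $\ell\le\sqrt{2M}$ always, the Cauchy--Schwarz inequality shows that bad instances contribute at most $Cs/A^2$ to $\|\ell\|_q$. Finally $|\phi-\eta_a*\phi|_\infty\le Ca\ell$, and we use part (i).
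\end{proof}

\begin{pros}\label{prop:M}
For $N$ large and all even $q\ge\log N$, we have $\|M\|_q\le C\tau(q)$.
\end{pros}

\begin{proof}
Use Proposition~\ref{prop:lin}(ii) with $s^2=A^{400}\tau(q)+\|M\|_{2q}$. Together with Eq.~\eqref{eq:tau} it gives $\|M\|_q\le C\tau(q)+C\mathcal R$. Since $s\ge(\log N)^{1/d}$, we have $s^{-1/4}\log\log N\to0$ uniformly in $q$. Fixing $A$ large, we obtain
\[
\|M\|_q\le C\tau(q)+\tfrac18\|M\|_{2q}.
\]
Iterate this inequality, using $\tau(2q)\le4\tau(q)$ and $M\le CL^2$.
\end{proof}

For the rest of the main text we fix $q=2\lceil\log N\rceil$. Since $L^2\lambda^\star\le M$, Proposition~\ref{prop:M} bounds all moments of the rescaled penalty when $d\ge4$. In those dimensions it only remains to prove convergence in probability.

\section{Up to four dimensions: a Gaussian landscape}\label{sec:low}

Let $m_N=L^{2-d/2}$ for $d\le3$, and $m_N=\log N$ for $d=4$. By Proposition~\ref{prop:M}, we may apply Proposition~\ref{prop:lin} with $s^2=C\tau(q)$ and $A=(s/q^{1/d})^{1/200}$. For $d\le3$, $A$ grows at least as a positive power of $N$, and $a=o(L)$. For $d=4$, both $A$ and $a$ are of the order of positive powers of $\log N$. In both cases $\mathcal R=o(m_N)$. Hence, in probability,
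\begin{equation}\label{eq:low}
\max_\D|\phi-h_a|_\infty=o(m_N),\qquad\ell^2=o(m_N).
\end{equation}
With high probability, every point of the torus is within $C(\log N)^{1/d}=o(\sqrt{m_N})$ of a point of each color. Thus $\max_iu(r_i)=\max\phi+o(m_N)$ and $\max_jv(b_j)=-\min\phi+o(m_N)$, uniformly over $\D$. Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:osc}
L^2\lambda^\star=\osc h_a+o(m_N)\quad\text{in probability.}
\end{equation}
We show below that $\osc h_a/m_N$ converges in law to an almost surely positive limit. Theorem~\ref{thm:poisson} then follows from Eqs.~\eqref{eq:low} and \eqref{eq:osc}, because matched edges have weight at most $\ell^2/L^2$.

\subsection{One, two and three dimensions}

Fix $\epsilon\in(0,1/8)$. The function $x\mapsto h_{\epsilon L}(Lx)/m_N$ is $N^{-1/2}$ times a sum of $N$ independent copies of a fixed smooth centered random function on the unit torus. By the central limit theorem in a Sobolev Hilbert space of high order, it converges in law, in the uniform norm, to $\sqrt2\,\eta_\epsilon*\mathcal G$. As $\epsilon\to0$, this field tends uniformly to $\sqrt2\,\mathcal G$.

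To control the shorter scales, take $F=h_t-h_{t'}$ with $1\le t\le t'\le2t\le L/4$. Up to an irrelevant constant, its kernel is supported in a ball of radius $2t$ and bounded by $Ct^{2-d}$. Hence
\[
\|F(z)\|_{4d}+t\|\nabla F(z)\|_{4d}\le Ct^{2-d/2}.
\]
Morrey's inequality on cubes of side $t$ gives $|F|_\infty^{4d}\le Ct^{-d}\int(|F|+t|\nabla F|)^{4d}$, so
\[
\E|F|_\infty\le C(L/t)^{1/4}t^{2-d/2}\le Cm_N(t/L)^{1/4}.
\]
Summing over dyadic scales, $\E|h_a-h_{\epsilon L}|_\infty\le C\epsilon^{1/4}m_N$. Therefore $h_a(L\,\cdot)/m_N\to\sqrt2\,\mathcal G$ in law in the uniform norm. Since $L^2/m_N=\sqrt N$, Eq.~\eqref{eq:osc} proves the first line of Theorem~\ref{thm:main}. The variable $\osc\mathcal G$ is finite and dominates the absolute value of a nondegenerate Gaussian variable. It is thus positive and not constant, which rules out self-averaging.

\subsection{Four dimensions: every scale counts}

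For $d=4$, the fundamental solution of $\Delta^2$ is $-(8\pi^2)^{-1}\log|x|$. By scaling, $G*G(x)=(8\pi^2)^{-1}\log(L/|x|)+O(1)$. Hence, for $1\le t\le L/4$,
\begin{equation}\label{eq:cov}
\E[h_t(x)h_t(y)]=2\,G_t*G_t(x-y)=\frac1{4\pi^2}\log\frac L{t+|x-y|}+O(1).
\end{equation}
By Eqs.~\eqref{eq:low} and \eqref{eq:osc} and the symmetry between colors, it suffices to show that $\max\phi/\log N\to1/(2\pi\sqrt2)$ in probability.

\emph{Upper bound.} The variable $h_a(z)$ has variance $(1+o(1))\log N/(16\pi^2)$, and its summands are bounded by $Ca^{-2}=o(1)$. For fixed $\theta>0$, Bernstein's tail bound gives
\[
\Pr\big(h_a(z)>\theta\log N\big)\le N^{-8\pi^2\theta^2+o(1)}.
\]
Take $8\pi^2\theta^2>1$ and a union bound over a net of mesh $1$, which has $O(N)$ points. By Eq.~\eqref{eq:low}, $\max\phi$ exceeds the maximum of $h_a$ on the net by at most $o(\log N)$.

\emph{Lower bound.} Let $t=(\log N)^2$. Proposition~\ref{prop:lin}(i), with $A=t/s$, gives
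\[
\max\phi\ge\max\eta_t*\phi=\max h_t+o(\log N).
\]
We use two known results.
\begin{itemize}
\item \cite[Prop.~2.1]{CCK}: consider $N$ independent copies of a centered vector in $\R^p$ whose coordinates have variance $1$ and are bounded by $B$. The largest coordinate of their sum, divided by $\sqrt N$, is within Kolmogorov distance $C(B^2\log^7(pN)/N)^{1/6}$ of the largest coordinate of a centered Gaussian vector with the same covariance.
\item \cite[Thm.~1.2]{DRZ}: a centered Gaussian field on $\{1,\dots,n\}^4$ with covariance $\log(n/(1+|i-j|))+O(1)$, uniformly, has maximum $(\sqrt8+o(1))\log n$ in probability.
\end{itemize}
Restrict $h_t$ to the points $t\,\{1,\dots,n\}^4$, with $n=\lfloor L/(4t)\rfloor$. After normalizing the variance, the first result applies with $B\le C\sqrt N\,t^{-2}$, and its error tends to zero. By Eq.~\eqref{eq:cov} and the second result, the maximum on these points is
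\[
(1+o(1))\frac{\sqrt8}{2\pi}\,\frac{\log N}4=(1+o(1))\frac{\log N}{2\pi\sqrt2}.
\]
Since $L^2=\sqrt N$, this proves the second line of Theorem~\ref{thm:main}.

\section{Five dimensions and beyond: rare regions take over}\label{sec:high}

For $d\ge5$, the extreme prices are created in regions which contain of the order of $\log N$ points, and in which the densities differ from $1$ by a finite amount. The Poisson equation is no longer accurate there. The rate function for such a fluctuation is
\begin{equation}\label{eq:I}
I(\mu)=\sup_{F\in C_c(\R^d)}\Big[\int F\,d\mu-\int(e^F-1)\,dx\Big].
\end{equation}
It equals $\int(\rho\log\rho-\rho+1)\,dx$ if $\mu=\rho\,dx$, and it is infinite if $\mu$ has no density.

We call a \emph{droplet} a conjugate pair $(u,v)$ on $\R^d$ which vanishes at infinity, together with a measure $\gamma$ on its contact set whose marginals $\mu,\nu$ satisfy $I(\mu)+I(\nu)<\infty$.

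\subsection{The cheapest way to build a peak...}

\begin{pros}\label{prop:sharp}
Let $d\ge5$.
\begin{enumerate}
\item[(i)] Every droplet satisfies $\sup u\le\kappa_d\,\big(I(\mu)+I(\nu)\big)^{2/d}$.
\item[(ii)] For each $\kappa<\kappa_d$ there are measures $\mu,\nu$ with smooth positive densities, equal to $1$ outside a ball, such that $I(\mu)+I(\nu)<1$, droplets with these marginals exist, and all of them have $u(0)\ge\kappa$.
\end{enumerate}
\end{pros}

The reduction to a radial problem uses the mean-width symmetrization of Talenti and Tso \cite{Tal,Tso}. A related sharp estimate, in terms of the total variation of the Monge--Amp\`ere defect instead of the two entropies, is due to Jin, Tu and Xiong \cite{JTX}. The hyperbolic coordinates below are suggested by the geometry of Kim, McCann and Warren \cite{KMW}.

\begin{proof}
\emph{Step 1: a problem in one variable.} For $p:(0,\infty)\to[-1,1]$ put
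\[
U[p]=\int_0^\infty\varrho\,|p|\,d\varrho,\qquad J[p]=2d\omega_d\int_0^\infty\varrho^{d-1}\big(1-\sqrt{1-p^2}\big)\,d\varrho .
\]
For $\varrho_0>0$, the function $p_*(\varrho)=(1+(\varrho/\varrho_0)^{2d-4})^{-1/2}$ maximizes $\varrho_0^{d-2}\varrho|p|+\varrho^{d-1}\sqrt{1-p^2}$ pointwise. So it maximizes $U$ at its own value of $J$. Clearly $U[p_*]=B_d\varrho_0^2$. Integrating by parts twice, with $p_*/\sqrt{1-p_*^2}=(\varrho_0/\varrho)^{d-2}$,
\[
J[p_*]=-2\omega_d\varrho_0^{d-2}\int_0^\infty\varrho^2p_*'\,d\varrho=4\omega_dB_d\varrho_0^d .
\]
The boundary terms vanish because $d>4$. Varying $\varrho_0$, we conclude that
\begin{equation}\label{eq:UJ}
U[p]\le\kappa_dJ[p]^{2/d},\qquad\text{with equality for }p=p_*.
\end{equation}

\emph{Step 2: curves.} Consider a piecewise smooth curve $(\alpha,\beta)$ in the positive quadrant which starts at the origin. Assume that both coordinates are nondecreasing, that $\alpha\beta$ increases strictly to infinity, and that $\beta/\alpha\to1$. Write
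\[
\alpha=\varrho e^{-\vartheta(\varrho)},\qquad\beta=\varrho e^{\vartheta(\varrho)},\qquad p=-\varrho\,\vartheta'.
\]
Then $d\alpha=e^{-\vartheta}(1+p)\,d\varrho$ and $d\beta=e^{\vartheta}(1-p)\,d\varrho$, so $|p|\le1$. The area element in these coordinates is $2\varrho\,d\varrho\,d\vartheta$, and $|\vartheta(\varrho)|\le\int_\varrho^\infty|\vartheta'|$. The region above the diagonal and below the curve therefore has area
\begin{equation}\label{eq:area}
\int_0^\infty2\varrho\,\vartheta_+\,d\varrho\le U[p].
\end{equation}
Put $V_1=\omega_d\alpha^d$ and $V_2=\omega_d\beta^d$. We have $V_1+V_2\ge2\omega_d\varrho^d$ and $\sqrt{V_1'V_2'}=d\,\omega_d\,\varrho^{d-1}\sqrt{1-p^2}$. Hence
\begin{equation}\label{eq:hell}
\int_0^\infty\Big(\sqrt{V_1'}-\sqrt{V_2'}\Big)^2d\varrho\ge J[p].
\end{equation}
Eqs.~\eqref{eq:area} and \eqref{eq:hell} are equalities if $p$ is nonnegative and compactly supported.

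\emph{Step 3: symmetrization.} To prove (i), we may assume that $\sup u=u(0)>0$. The function $\psi(x)=|x|^2/2-u(x)+u(0)$ is convex, with $\psi(0)=0$ and $\psi\ge|x|^2/2$. The contact set is the graph of $\partial\psi$. For $t>0$, define
\[
K_t=\{\psi\le t\},\qquad K_t^*=\partial\psi(K_t),\qquad|K_t|=\omega_d\alpha(t)^d,\qquad|K_t^*|=\omega_d\beta(t)^d.
\]
The Legendre transform of $\psi$ is differentiable almost everywhere, so $\nu$-almost every $y$ has a single contact partner. It follows that $\mu(K_t)=\nu(K^*_t)$.

For a unit vector $e$, let $S_e(t)=\max_{x\in K_t}e\cdot x$, and let $S(t)$ be the average of $S_e(t)$ over the sphere. These are concave increasing bijections of $[0,\infty)$. Primes on them denote right derivatives. Urysohn's inequality \cite{Sch} states that $\alpha(t)\le S(t)$.

If $0\le\sigma\le1/S_e'(t)$, then $t'\mapsto\sigma S_e(t')-t'$ is nonincreasing for $t'\ge t$. So $\sigma e\cdot x-\psi(x)$ attains its global maximum in $K_t$, which means that $\sigma e\in K_t^*$. Polar coordinates and Jensen's inequality now give $\beta(t)\ge1/S'(t)$.

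Since $u$ vanishes at infinity, $S(t)^2/2\le t-u(0)+o(1)$ as $t\to\infty$. On the other hand,
\[
t-\tfrac12S(t)^2=\int_0^t(1-SS')\le\int_0^t(\beta-S)S'\le\int_0^\infty\big(\beta(S^{-1}(x))-x\big)_+dx .
\]
The last integral is at most the area of the union of the open triangles
\[
\triangle_t=\{(x,y):\alpha(t)<x<y<\beta(t)\},\qquad t>0.
\]
Indeed, if $x=S(t)<y<\beta(t)$ and $\beta$ is continuous at $t$, then $(x,y)\in\triangle_{t'}$ for $t'$ slightly smaller than $t$. The monotone function $\beta$ has only countably many discontinuities. Thus $u(0)$ is at most the area of this union. By inner regularity, it is enough to bound the area of finite unions.

Take $t_1<\dots<t_n$. In the $(V_1,V_2)$ plane, join the origin and the points $(|K_{t_j}|,|K_{t_j}^*|)$ by segments, and continue with a half-line of slope $1$. This defines a curve as in Step 2, and every $\triangle_{t_j}$ lies between it and the diagonal. Each segment corresponds to a shell between consecutive sets $K_{t_j}$ and a shell between consecutive sets $K^*_{t_j}$. Call their volumes $X$ and $Y$. They carry the same mass $m$, under $\mu$ and $\nu$ respectively. By Jensen's inequality, they contribute to $I(\mu)+I(\nu)$ at least
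\[
m\log\frac{m^2}{XY}-2m+X+Y\ge\big(\sqrt X-\sqrt Y\big)^2 .
\]
(If $Y=0$, then $m=0$ and the lower bound still holds.) The sum of these squares is the left-hand side of Eq.~\eqref{eq:hell}. So $J[p]\le I(\mu)+I(\nu)$, and Eqs.~\eqref{eq:area} and \eqref{eq:UJ} prove (i).

\emph{Step 4: almost optimal densities.} Choose $\varrho_0$ so that $J[p_*]=1$. Multiply $p_*$ by a smooth cutoff with values in $[0,1]$ and compact support in $(0,\infty)$, to obtain $p$ with $J[p]<1$ and $U[p]\ge\kappa$. Put $\vartheta(\varrho)=\int_\varrho^\infty p(t)\,dt/t$, and define $\alpha,\beta$ as in Step 2.

The radial map $\Psi(\alpha e)=\beta e$ is a smooth diffeomorphism, linear near the origin and equal to the identity outside a ball. It is the gradient of a convex function $|x|^2/2-u_0$, with $u_0$ compactly supported. The conjugate $v_0$ of $u_0$ is also compactly supported, and $u_0(0)=\int(\beta-\alpha)\,d\alpha=U[p]$.

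Let $\mu$ have density $\rho=\sqrt{\det\nabla\Psi}$, and let $\nu$ be its image under $\Psi$. The density of $\nu$ at $\Psi(x)$ is $1/\rho(x)$. The logarithmic terms in the two entropies cancel, and
\[
I(\mu)+I(\nu)=\int(1-\rho)^2dx=J[p]<1.
\]
So $(u_0,v_0)$, with the coupling induced by $\Psi$, is a droplet.

Let $(u,v,\gamma)$ be any droplet with the same marginals. For $\epsilon>0$, consider the compactly supported functions $F_1=(u_0-u-\epsilon)_+$ and $F_2=(v-v_0-\epsilon)_+$. On the contact set of $(u,v)$ we have $F_1(x)\le F_2(y)$, so $\int F_1\,d\mu\le\int F_2\,d\nu$. On the other hand, $F_1\ge F_2\circ\Psi$ everywhere. Hence $F_1=F_2\circ\Psi$.

Wherever $F_1(x)>0$, the pair $(x,\Psi(x))$ therefore lies in the contact set of $(u,v)$. So $\nabla u=x-\Psi(x)=\nabla u_0$ at almost every such $x$. The Lipschitz function $F_1$ has zero gradient almost everywhere, and thus vanishes. Letting $\epsilon\to0$ gives $u\ge u_0$, which proves (ii).
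\end{proof}

\subsection{...and where to find it}

It remains to show that the droplets of rate at most $1$ determine the largest price in a random instance. The argument is that of functional Erd\H{o}s--R\'enyi laws \cite{Deh}, with Sec.~\ref{sec:lin} providing the condition at infinity.

Put $\xi=(\log N)^{1/d}$, and fix a net of mesh $1$ with $O(N)$ points. For $z$ in the net, lift the instance to $\R^d$, apply $x\mapsto(x-z)/\xi$, and give each point the mass $\xi^{-d}$. Call $\mu^z,\nu^z$ the resulting red and blue measures. Potentials are rescaled as $\xi^{-2}u(z+\xi\,\cdot)$. Take $s=C\xi$, with $C$ large enough for Proposition~\ref{prop:lin}. Each of the following statements holds with probability tending to $1$.

\begin{enumerate}
\item[(a)] $M\le C\xi^2$. This follows from Proposition~\ref{prop:M} and Markov's inequality.

\item[(b)] For fixed $A\ge A_0$, $\max_\D|\eta_{As}*\phi|_\infty\le CA^{-1/4}\xi^2$. This follows in the same way from Proposition~\ref{prop:lin}(i) and Eq.~\eqref{eq:tau5}.

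\item[(c)] For fixed $F_1,F_2\in C_c(\R^d)$ and $\epsilon>0$, and for all $z$ in the net,
\[
\int F_1\,d\mu^z+\int F_2\,d\nu^z\le\int(e^{F_1}+e^{F_2}-2)\,dx+1+\epsilon .
\]
Indeed $\E\exp(\xi^d\int F\,d\mu^z)\le\exp(\xi^d\int(e^F-1)\,dx)$, so each $z$ fails with probability at most $N^{-1-\epsilon}$.

\item[(d)] For fixed $(\mu,\nu)$ as in Proposition~\ref{prop:sharp}(ii), and a fixed vague neighborhood of this pair, some $(\mu^z,\nu^z)$ lies in that neighborhood.

To see this, replace the samples by Poisson processes of unit intensity. Tilting the intensities and using the law of large numbers, a given $z$ succeeds with probability at least $N^{-I(\mu)-I(\nu)-o(1)}$. Success depends only on a window of radius $O(\xi)$, and there are $N^{1-o(1)}$ disjoint windows. All of them fail with probability at most $e^{-N^\delta}$, for some $\delta>0$. Conditioning both processes to have $N$ points multiplies this by at most $CN$.
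\end{enumerate}

We need only countably many of these statements: integer $A$, rational $\epsilon$ and $\kappa$, a dense family of test functions, and countable bases of neighborhoods. By a diagonal argument, there are events of probability tending to $1$ on which each of them holds for all large $N$. Take any sequence of instances in these events, and any sequence of pairs in $\D$. We show that $\xi^{-2}\max_iu(r_i)\to\kappa_d$.

Choose any centers $z=z_N$. By (a), the rescaled potentials are uniformly bounded and Lipschitz, and their contact sets lie within a bounded distance of the diagonal. By (c), the masses are locally bounded. Along a subsequence, the potentials converge locally uniformly and the rescaled assignments converge vaguely. The limit is a conjugate pair with a measure on its contact set. Its marginals satisfy $I(\mu)+I(\nu)\le1$, by (c) and Eq.~\eqref{eq:I}.

This limit is a droplet. Indeed, translate it by any sequence of vectors tending to infinity, and extract a further limit. As the entropies are finite, the new marginals are both Lebesgue measure. After rescaling, Lemma~\ref{lem:flat} applies for every $\epsilon$, so the new potentials are constant and opposite. The bound (b) passes to both limits for every $A$, so the constants are zero. Thus the first limit vanishes at infinity.

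For the upper bound, choose $z_N$ within distance $O(1)$ of a maximum point of $u$. Proposition~\ref{prop:sharp}(i) gives $\limsup\xi^{-2}\max u\le\kappa_d$.

For the lower bound, use (d) to choose $z_N$ such that $(\mu^z,\nu^z)$ converges to the pair of Proposition~\ref{prop:sharp}(ii). Then $\liminf\xi^{-2}u(z_N)\ge\kappa$. Since $\mu$ has a positive density, there are red points within $o(\xi)$ of $z_N$. Hence $\liminf\xi^{-2}\max_iu(r_i)\ge\kappa$, and we let $\kappa\uparrow\kappa_d$.

We have shown that $\xi^{-2}\max_iu(r_i)\to\kappa_d$ in probability, uniformly over $\D$. By symmetry the same holds for $\max_jv(b_j)$. Lemma~\ref{lem:dual} gives $L^2\lambda^\star/\xi^2\to2\kappa_d$, which completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:concl}

\subsection{What we have learned}

For uniform points on the torus with squared distances, three different mechanisms set the minimum penalty.
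\begin{itemize}
\item For $d\le3$ it is set by density fluctuations on the scale of the whole system. It remains random, but one Poisson equation gives it to leading order.
\item For $d=4$ all scales contribute, and the maximum of a log-correlated field makes it deterministic to leading order.
\item For $d\ge5$ it is set by rare small regions, and a radial density profile gives the constant.
\end{itemize}

\subsection{Where to go next}

\begin{itemize}
\item The proof uses the quadratic cost and bipartite duality. It does not cover other powers of the distance, matching on the complete graph, or the lattice ensemble of \cite{DG}.
\item For $d\ge4$ we have found only the leading term. The fluctuations around it remain to be determined.
\item We have located the penalty at which the ground state becomes correct. Whether an annealer runs fastest near this value in our ensemble is a separate question.
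\end{itemize}

\appendix

\section{Replacing sums by integrals}\label{app:sums}

Here we prove the bound on $R_1$ in Eq.~\eqref{eq:jump}. By symmetry, we consider only red points. We have to compare $\sum_i\rho(r_i)F(r_i)$ with $\int\rho F$, where $\rho$ is $\eta_a$ or $\eta_{a'}$, and $F$ is any function with $|F|\le M$ and Lipschitz constant at most $\sqrt{2M}$. For some $t\in[a,L]$, the function $\rho$ is supported in a set of diameter $Ct$, and $\rho+t|\nabla\rho|\le Ct^{-d}$.

Tile the torus by cubes of side $\sigma\in[\sqrt s/2,\sqrt s]$. At most $K\le C(t/\sigma)^d$ cubes $Q$ meet the support of $\rho$. If $n_Q$ is the number of red points in $Q$, the error is at most
\[
CMt^{-d}\sum_Q|n_Q-\sigma^d|+C\sigma\big(\sqrt M+M/t\big).
\]
The second term has $q$-norm at most $Cs^{3/2}$. The sum in the first term is the maximum of $\sum_Q\pm(n_Q-\sigma^d)$ over the $2^K$ choices of signs. For each choice, this is a sum of bounded independent centered variables with total variance at most $Ct^d$. Bernstein's inequality in the $(2q+K)$-norm, together with $q\le a^dA^{-4}$, gives
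\[
t^{-d}\Big\|\sum_Q|n_Q-\sigma^d|\Big\|_{2q}\le C\sqrt{(q+K)/t^d}\le C(A^{-2}+s^{-1/4}).
\]
H\"older's inequality and $\|M\|_{2q}\le s^2$ complete the proof.

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

Let $P_t=e^{t\Delta}$, let $W_2$ be the quadratic Wasserstein distance, and put $\Ent(\rho\,dx)=\int\rho\log\rho$. We use the evolution variational inequality for the heat flow \cite[Chap.~11]{AGS}: for probability measures $\alpha,\beta$ on $\R^d$ with finite second moments and finite entropies,
\begin{equation}\label{eq:evi}
\tfrac12W_2^2(P_t\alpha,\beta)-\tfrac12W_2^2(\alpha,\beta)\le t\,(\Ent\beta-\Ent P_t\alpha).
\end{equation}

Shift the pair so that $|u|,|v|\le1$. Put $\delta=\epsilon^{1/11}$ and $t=\delta^8$. Spread the mass of $\gamma$ uniformly inside each product of two grid cubes. The resulting measure $\hat\gamma$ has marginal densities $\rho_1,\rho_2\in[1-\epsilon,1+\epsilon]$. On its support,
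\begin{equation}\label{eq:near}
|x-y|\le C,\qquad u(x)+v(y)\ge c(x,y)-C\epsilon .
\end{equation}

\emph{Each potential is almost superharmonic.} Let $\alpha$ be the uniform probability density on a ball $B$ of radius $\delta$. Let $\beta$ be the second marginal of $(\alpha(x)/\rho_1(x))\,\hat\gamma$. Its density is at most $(1+C\epsilon)/|B|$, so $\Ent\beta\le-\log|B|+C\epsilon$. The function $\chi=P_t\mathbf 1_B$ satisfies
\[
|\chi\log\chi|\le\min\{\sqrt\chi,1-\chi\}\le Ce^{-\operatorname{dist}(x,\partial B)^2/(Ct)},
\]
so $\Ent P_t\alpha\ge-\log|B|-C\sqrt t/\delta$. Weak duality and Eq.~\eqref{eq:near} give
\[
\langle u,P_t\alpha\rangle+\langle v,\beta\rangle\le\tfrac12W_2^2(P_t\alpha,\beta),\qquad
\langle u,\alpha\rangle+\langle v,\beta\rangle\ge\tfrac12W_2^2(\alpha,\beta)-C\epsilon .
\]
Subtracting and using Eq.~\eqref{eq:evi}, we obtain $\langle u,P_t\alpha-\alpha\rangle\le C\delta^{11}$.

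In other words, the average $\bar u$ of $u$ over balls of radius $\delta$ satisfies $P_t\bar u\le\bar u+C\delta^{11}$ everywhere. Iterate this $\lceil\delta^{-10}\rceil$ times, and use $|u-\bar u|\le C\delta$. With $t_*=\lceil\delta^{-10}\rceil t\ge\delta^{-2}$, and arguing in the same way for $v$,
\begin{equation}\label{eq:super}
P_{t_*}u\le u+C\delta,\qquad P_{t_*}v\le v+C\delta .
\end{equation}

\emph{Their sum is almost zero on average.} Let $\pi$ be the heat kernel at time $t_*$, with an arbitrary center. By Eq.~\eqref{eq:near},
\[
\int\pi(x)\big(u(x)+v(y)\big)\,d\hat\gamma\ge-C\epsilon,\qquad
\int|\pi(x)-\pi(y)|\,d\hat\gamma\le Ct_*^{-1/2}\le C\delta .
\]
Hence $\int\pi\,(u\rho_1+v\rho_2)\ge-C\delta$, and so $P_{t_*}(u+v)\ge-C\delta$ everywhere.

\emph{Conclusion.} The function $P_{t_*}u$ is $C\delta$-Lipschitz. For $(x,y)$ in the contact set, the inequality $u+v\le0$ and Eq.~\eqref{eq:super} give
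\[
c(x,y)=u(x)+v(y)\le-v(x)-u(y)\le-P_{t_*}(u+v)(x)+C\delta\le C\delta .
\]
Therefore $\ell(u,v)\le C\sqrt\delta=C\epsilon^{1/22}$. \qed

\end{document}
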